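# The Price of Pseudo-User Creation under User-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users contribute unequal numbers of samples, a common route to user-level differential privacy is to clip their contributions and regroup them into equal-sized arrays, or pseudo-users. We determine what this costs, in the worst case over all statistical tasks, for every list of contribution counts. We assume i.i.d. samples, public counts and a fixed $\varepsilon\le1$, and measure cost by the factor by which the user population must grow. Under $(\varepsilon,\delta)$-privacy with polynomially small $\delta$, we give a formula for the cost that is tight up to powers of $\log(1/\delta)$ and a squaring of $\delta$. Its maximum over populations of $L$ users is $\Theta(L^{1/3})$. One array length attains it, and adaptively combining wrap-around arrays of any number of lengths does no better. Under pure privacy, we find the cost of using one array length up to a constant; its maximum is $\Theta(L)$. We also show that, to the same precision, one population can replace another for every task exactly when it can do so for multivariate mean estimation. The results are information-theoretic.

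## I. Introduction

Aggregate statistics can expose the individuals behind a dataset, and differential privacy (DP) [1] is the standard safeguard. When a person or a vehicle contributes many records, the guarantee must cover all of them together. Much of the theory of this *user-level* DP, from [2] to recent work such as [3], [4], assumes that all users contribute equally many samples. Real datasets are far from this: in the bus data studied by Rameshwar et al. [5], the counts range from 1 to 417.

Following [6], the authors of [5] bridge this gap with *pseudo-users*. They keep at most $t$ samples per user, pack these into arrays of length $t$, and run a mechanism designed for equal contributions. They choose $t$ by heuristics and, for one estimator of a scalar mean, by a minimax calculation. This raises a question about the method itself. How much does the reduction to equal contributions lose against the best private mechanism, and which $t$ loses least?

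In this paper, we answer this question in the worst case over all tasks, for i.i.d. samples, public counts $m_1,\dots,m_L$ and fixed $\varepsilon\le1$. For polynomially small $\delta>0$, pseudo-user algorithms match all other mechanisms once the population is enlarged by the factor

$$
\min_{t}\ \frac{\max\{\sum_\ell m_\ell,\ \sqrt t\sum_\ell\sqrt{m_\ell}\}}{\sum_\ell\min\{m_\ell,t\}},
$$

and no smaller factor suffices (Theorem V.1). Both statements allow powers of $\log(1/\delta)$ and a squaring of $\delta$. The lower bound covers algorithms that adaptively query the WrapAround arrays of [5] at all lengths, on the same data. It extends to the BestFit arrays of [5] at polylogarithmically many lengths. The factor is at most $2L^{1/3}$, and can be as large as $L^{1/3}/2$. For pure DP we obtain the analogous formula for algorithms that use one length.

We first prove a comparison theorem (Theorem IV.1). It gives, to the same precision, the rate at which any population can be exchanged for any other, and shows that a mean estimation task always witnesses this rate. Next, we use it to obtain the upper bound above. For the lower bound, we construct a task in which short arrays hold too few samples to interpret the data, while long arrays are too few to release the answer.

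Earlier work on unequal contributions treats particular problems or classes of estimators [7]–[9]. The closest general result is due to Ghazi et al. [10]. They convert any item-level approximate-DP algorithm into one for users with $m$ samples each, saving a factor of about $\sqrt m$ in users. Our simulation follows their plan of subsampling, concentration and a stability test in the style of [11], [12], and extends it to arbitrary source and target populations. Our lower bounds use fingerprinting [13], [14], packing [15], secret sharing [16], and the product structure of transcripts used in two-party DP [17]. Separations of a related kind, between trust models, appear in [18]. We know of no earlier comparison of unequal populations for all tasks, and no earlier lower bound for adaptive pseudo-user algorithms.

Our approximate-DP simulation is not computationally efficient. The task in the adaptive lower bound is artificial and has very long samples. It rules out a general guarantee, and says nothing against using pseudo-users for a scalar mean.

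Section II sets up the model, and Section III builds the simulation. Section IV proves the comparison theorem. Section V determines the price of pseudo-user creation, Section VI evaluates it, and Section VII concludes.

## II. Preliminaries

### A. Notation

We fix $\varepsilon\in(0,1]$ and put $a=\varepsilon/3$ and $\Lambda=\ln(1/\delta)$. The letters $C$ and $c$ denote large and small positive constants that depend only on $\varepsilon$ and may change between occurrences. We write $[n]=\{1,\dots,n\}$, and $\mathrm{Lap}(b)$ for Laplace noise of scale $b$. As in [10], output sets are finite, and real outputs are rounded to a sufficiently fine grid.

For distributions $G,G'$, we write $G\approx_{\eta,\delta}G'$ if $\sum_y(G(y)-e^\eta G'(y))_+\le\delta$, and likewise with $G,G'$ exchanged. This relation is preserved by mixing and post-processing. For $\eta\le1$, two such relations in succession give $\approx_{2\eta,4\delta}$. It also gives

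$$
\mathbb E_G\phi\le e^\eta\,\mathbb E_{G'}\phi+b\delta\qquad\text{whenever }0\le\phi\le b. \tag{1}
$$

### B. Problem Formulation

A *profile* is a public list $\mathbf m=(m_1\ge\dots\ge m_L)$ of positive integers, where user $\ell$ holds $m_\ell$ samples. Set

$$
m^\star=m_1,\quad N=\sum_\ell m_\ell,\quad R=\sum_\ell\sqrt{m_\ell},\quad \Gamma(t)=\sum_\ell\min\{m_\ell,t\}.
$$

For a positive integer $\lambda$, the profile $\lambda\mathbf m$ has $\lambda$ users in place of each user of $\mathbf m$, all with their own samples. This is the *user scaling* of [5]. We call $\delta$ *small* if $0<\delta\le cN^{-8}$ for each unscaled profile in the statement at hand.

A *task* is a family of distributions on a finite sample space, with a loss in $[0,1]$ for each output and distribution. All samples are drawn i.i.d. from one member of the family. The *risk* of a mechanism is its largest expected loss over the family. A mechanism *solves* the task if its risk is at most $1/100$, and *fails* if its risk is at least $1/16$.

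One mechanism *simulates* another *within* $\delta$ if, for every sampling distribution, their outputs are within total variation distance $\delta$. Their risks then differ by at most $\delta$ on every task.

### C. User-Level Differential Privacy

**Definition II.1.** A mechanism $M$ for $\mathbf m$ is $(\varepsilon,\delta)$-DP if $M(x)\approx_{\varepsilon,\delta}M(x')$ whenever $x,x'$ differ only in the samples of one user. *Pure* DP is the case $\delta=0$.

We use two standard mechanisms. If two vectors are at Euclidean distance at most $\Delta$, adding independent Gaussian noise of standard deviation $2\Delta\sqrt{\ln(2/\delta)}/a$ to each coordinate makes them $\approx_{a,\delta}$ [19, Thm. A.1]. If each user casts at most one vote, choosing a candidate with probability proportional to $\exp(\varepsilon\cdot\text{votes}/2)$ is $(\varepsilon,0)$-DP [20].

### D. Pseudo-User Algorithms

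For $t\in[m^\star]$, the WrapAround strategy of [5] keeps the first $\min\{m_\ell,t\}$ samples of each user. It concatenates them in order and cuts the result into $\lfloor\Gamma(t)/t\rfloor$ arrays of length $t$. Call this database $A^{(t)}$. Each user meets at most two arrays, and these are consecutive. The arrays hold raw samples, not summaries of the clipped ones.

**Definition II.2.** A *pseudo-user algorithm* has one curator for each length $t$, who sees only $A^{(t)}$ and has independent random coins. The curators write on a finite public transcript $\tau$, which determines who writes next and, at the end, the output. The algorithm is $(\varepsilon,\delta)$-*array-private* if the laws of $\tau$ are $\approx_{\varepsilon,\delta}$ whenever at most one array in each database is changed. Here the databases range over all possible contents. The algorithm is *single-length* if only one curator ever writes.

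This covers every adaptive composition of mechanisms for equal-sized users whose total privacy loss is certified by a composition theorem. As in any communication protocol, the probability of a transcript factorizes:

$$
\Pr[\tau]=\prod_t q_t(\tau,A^{(t)}). \tag{2}
$$

## III. Algorithms

We now show how one profile simulates another. Let $\beta=0$ for pure DP and $\beta=1/2$ for approximate DP. Define

$$
W_\beta(\mathbf m,t)=\sum_\ell\min\Big\{\frac{m_\ell}t,\Big(\frac{m_\ell}t\Big)^\beta\Big\},\qquad
\rho_\beta(\mathbf m,\mathbf m')=\max_j\frac{W_\beta(\mathbf m',m'_j)}{W_\beta(\mathbf m,m'_j)}.
$$

Informally, $\mathbf m$ is worth $W_\beta(\mathbf m,t)$ users of size $t$. We say that $\mathbf m$ *dominates* $\mathbf m'$ if $\rho_\beta(\mathbf m,\mathbf m')\le1$. The users of $\mathbf m$ and their copies are *sources*, and those of $\mathbf m'$ are *targets*.

### A. A Strategy for Grouping Samples

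The first step is a majorization argument.

**Lemma III.1.** *If $\mathbf m$ dominates $\mathbf m'$, the users of $4\mathbf m$ can be allotted so that each target $j$ is either*

1. *hosted by one source of size at least $m'_j$, or*
2. *merged from sources of total size at least $m'_j$ that are used for nothing else.*

*Moreover, the targets hosted by a source of size $m$ satisfy $\sum_j(m'_j)^\beta\le m^\beta$.*

*Proof.* Represent a user of size $m$ by a rectangle of width $m^\beta$ and height $m^{1-\beta}$. Place the rectangles of $\mathbf m$ side by side in order, starting at $0$. This gives a non-increasing, right-continuous height function $H$ on $[0,\infty)$. Define $H'$ likewise.

Let $u_j$ be the left end of target $j$, and let $s=H'(u_j)$. Since $\int\min\{H,s\}=m'_jW_\beta(\mathbf m,m'_j)$, domination gives

$$
\int_{u_j}^\infty H\ \ge\int_0^\infty\min\{H,s\}-su_j\ \ge\int_0^\infty\min\{H',s\}-su_j=\sum_{k\ge j}m'_k. \tag{3}
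$$

If $H(u_j)\ge s$, assign $j$ to the source whose base contains $u_j$. All but the last of the targets assigned to a source have their bases inside its base. The last is no wider than the source. Two copies of the source therefore host them all.

Process the remaining targets from right to left, using the other two copies. For such a target $j$, every source whose base meets $[u_j,\infty)$ has size less than $m'_j$. Collect unused copies of these sources until their total size reaches $m'_j$. This consumes less than $2m'_j$. Enough copies remain at each step: by (3), their initial total is at least $2\sum_{k\ge j}m'_k$, and at most $2\sum_{k>j}m'_k$ has been consumed. ∎

For $\beta=0$, each source influences at most one target. We obtain the following.

**Corollary III.1.** *If $\mathbf m$ dominates $\mathbf m'$ with $\beta=0$, every $(\varepsilon,0)$-DP mechanism for $\mathbf m'$ is simulated exactly by one for $4\mathbf m$.*

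### B. Subsample

Now let $\beta=1/2$, let $\mathbf m$ dominate $\mathbf m'$, and let $M'$ be $(\varepsilon,\delta_0)$-DP for $\mathbf m'$. Take $Q$ copies of the allotment in Lemma III.1.

In each copy, a target $j$ hosted by a source of size $m$ receives $b_j=\lfloor\sqrt{m/m'_j}\rfloor$ arrays of length $m'_j$ from that source. All these arrays can be disjoint, because $\sum_jb_jm'_j\le\sqrt m\sum_j\sqrt{m'_j}\le m$. A merged target receives $b_j=1$ array.

The mechanism **Subsample**, for $4Q\mathbf m$, independently picks one of the $Qb_j$ arrays of each target uniformly at random and runs $M'$. It simulates $M'$ exactly. Call the non-empty intersection of a source with an array a *piece*.

**Lemma III.2.** *There are numbers $\varepsilon_i$ such that changing piece $i$ keeps the output laws of Subsample $\approx_{\varepsilon_i,\delta_0}$, and the pieces of each source satisfy $\sum_i\varepsilon_i^2\le18/Q^2$.*

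*Proof.* Suppose the piece lies in the first of the $B=Qb_j$ arrays of target $j$. Let $G_b$ and $G'_b$ be the output laws, before and after the change, given that array $b$ is picked. Let $G$ and $G'$ be their averages.

For every event $E$ and every $b$, privacy of $M'$ gives $G_1(E)\le e^\varepsilon G'_b(E)+\delta_0$. Hence $G_1(E)\le3G'(E)+\delta_0$. Since $G_b=G'_b$ for $b>1$,

$$
G(E)\le G'(E)+G_1(E)/B\le e^{3/B}G'(E)+\delta_0.
$$

By symmetry we may take $\varepsilon_i=3/(Qb_j)$. A source used for merging has at most one piece. For a host of size $m$, we get $\sum_i\varepsilon_i^2=9Q^{-2}\sum_jb_j^{-1}\le18Q^{-2}\sum_j\sqrt{m'_j/m}\le18/Q^2$. ∎

On typical data, these losses add in squares. The next lemma is a version of [10, Thm. 13] with unequal parameters.

**Lemma III.3.** *Let $Z_1,\dots,Z_n$ be independent. Suppose $F(z)\approx_{\varepsilon_i,\delta_0}F(z')$ whenever $z,z'$ differ only in coordinate $i$, where $\sum_i\varepsilon_i^2\le\sigma^2$. Let $\bar F=\mathbb EF(Z)$ and $0<\eta\le1$. Then $F(Z)\approx_{\eta,131n\delta_0}\bar F$, except with probability at most $8\delta_0^{-1}e^{-\eta^2/(16\sigma^2)}$.*

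*Proof.* We may assume $\sigma^2\le\eta$ and $17n\delta_0\le1$, since otherwise the claim is vacuous. Let $F_i=\mathbb E[F(Z)\mid Z_1,\dots,Z_i]$. By mixing, $F_i\approx_{\varepsilon_i,\delta_0}F_{i-1}$.

Let $g_i(y)$ be the projection of $F_i(y)/F_{i-1}(y)$ onto $[e^{-\varepsilon_i},e^{\varepsilon_i}]$, with $g_i(y)=1$ if the denominator vanishes. Then $\|F_i-g_iF_{i-1}\|_1\le2\delta_0$. Put $\bar g_i=\mathbb E[g_i\mid Z_1,\dots,Z_{i-1}]$ and $r_i=g_i/\bar g_i\le e^2$. Jensen's inequality gives $\|(1-\bar g_i)F_{i-1}\|_1\le2\delta_0$. Since $g_i-r_i=r_i(\bar g_i-1)$, the error $E_i=F_i-r_iF_{i-1}$ satisfies $\|E_i\|_1\le17\delta_0$. With $E_0=\bar F$,

$$
F(Z)=\sum_{i=0}^nE_iV_i,\qquad V_i=r_{i+1}\cdots r_n.
$$

Fix $y$. Given the past, $r_k$ has mean $1$, and $\ln r_k$ lies in an interval of length $2\varepsilon_k$. By Hoeffding's lemma and Jensen's inequality, $\ln r_k$ has conditional mean in $[-\varepsilon_k^2/2,0]$, and $r_k^2$ has conditional mean at most $e^{2\varepsilon_k^2}$. Given $Z_1,\dots,Z_i$, we therefore have $\mathbb E(V_i-1)^2\le e^2$. The Azuma–Hoeffding inequality gives $\Pr[|\ln V_i|>\eta]\le2e^{-\eta^2/(8\sigma^2)}$.

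Let $\tilde V_i$ be the projection of $V_i$ onto $[e^{-\eta},e^\eta]$. By Cauchy–Schwarz, $|V_i-\tilde V_i|$ has conditional mean at most $4e^{-\eta^2/(16\sigma^2)}$. Since $E_i$ is determined by $Z_1,\dots,Z_i$,

$$
\mathbb E\sum_{i=0}^n\|E_i(V_i-\tilde V_i)\|_1\le8e^{-\eta^2/(16\sigma^2)}.
$$

By Markov's inequality, the sum is at most $\delta_0$ except with the stated probability. In that case $\|F(Z)-\tilde V_0\bar F\|_1\le\delta_0+17en\delta_0\le48n\delta_0$. The claim follows because $e^{-\eta}\le\tilde V_0\le e^\eta$ and $48e<131$. ∎

### C. Stabilize

We next turn a guarantee on typical data into privacy on all data, adapting Algorithm 1 of [10]. Let $F$ be any mechanism for a profile $\mathbf p$. Let $\kappa=\lceil4+4\Lambda/a\rceil$, and let $x$ be a dataset for $\kappa\mathbf p$.

For a set $U$ of fewer than $\kappa$ users, let $x_U$ be the dataset for $\mathbf p$ that takes the first copy outside $U$ of each user. Call $U$ *stable* if

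$$
F(x_{U'})\approx_{a,\delta/8}F(x_{U''})\quad\text{for all }U',U''\supseteq U\text{ of size less than }\kappa.
$$

Every set of size $\kappa-1$ is stable. Let $U(x)$ be a smallest stable set, and let $h(x)$ be its size. The mechanism **Stabilize** samples from $F(x_{U(x)})$ if $h(x)+\mathrm{Lap}(1/a)\le\kappa/4$. Otherwise it returns a fixed output.

**Lemma III.4.** *Stabilize is $(\varepsilon,\delta)$-DP. If the empty set is stable, its output is within total variation distance $\delta/2$ of $F(x_\emptyset)$.*

*Proof.* Let $x,x'$ differ in user $u$. If $h(x)\le\kappa-2$, then $U(x)\cup\{u\}$ is stable for $x'$. Hence $|h(x)-h(x')|\le1$, and the test is $(a,0)$-DP.

If $h(x)+h(x')\le\kappa-2$, the set $V=U(x)\cup U(x')\cup\{u\}$ has size less than $\kappa$, and $x_V=x'_V$. Thus $F(x_{U(x)})\approx_{2a,\delta/2}F(x'_{U(x')})$, and composition with the test gives privacy.

Otherwise $h(x),h(x')\ge\kappa/2-1$. On each dataset the test then passes with probability at most $\frac12e^{-a(\kappa/4-1)}\le\delta/2$, which again gives privacy. Finally, if $h(x)=0$, the test fails with probability at most $\delta/2$. ∎

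### D. Simulate

**Proposition III.1.** *Let $\mathbf m$ dominate $\mathbf m'$ with $\beta=1/2$. Suppose $0<\delta\le c$, and that $\mathbf m$ has at most $\delta^{-1/2}$ samples. For every $\lambda\ge C\Lambda^{5/2}$, each $(\varepsilon,\delta^2)$-DP mechanism for $\mathbf m'$ is simulated within $\delta$ by an $(\varepsilon,\delta)$-DP mechanism for $\lambda\mathbf m$.*

*Proof.* Let $F$ be Subsample with $\delta_0=\delta^2$ and $Q=\lceil C\Lambda^{3/2}\rceil$, and apply Stabilize. This uses the profile $4Q\kappa\mathbf m$; any further users are ignored. By Lemma III.4, it suffices to show that the empty set is stable with probability at least $1-\delta/2$.

Fix $U',U''$. The datasets $x_{U'}$ and $x_{U''}$ use different copies for at most $2\kappa$ users. Condition on all other users. Apply Lemma III.3 to each dataset, with $\eta=a/2$, $\sigma^2=36\kappa/Q^2$ and $n\le2\kappa\delta^{-1/2}$ pieces. The average $\bar F$ is the same in both applications, and $4\cdot131n\delta^2\le\delta/8$. A union bound shows that the empty set is unstable with probability at most

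$$
(5Q\kappa L)^{2\kappa}\cdot16\,\delta^{-2}\exp\Big(-\frac{a^2Q^2}{2304\,\kappa}\Big).
$$

Since $\kappa=O(\Lambda)$ and $\ln L\le\Lambda$, this is at most $\delta/2$ when the constant in $Q$ is large enough. ∎

## IV. Results on Comparing Profiles

We now show that mean estimation prevents any substantial improvement of these simulations.

### A. Two Mean Estimation Tasks

In $\mathsf{Mean}(d,\alpha)$, where $0<\alpha\le1$, a sample $v\in\{\pm1\}^d$ has independent coordinates and mean $\alpha\theta$, with $\theta\in[-1,1]^d$. The loss of an estimate $\hat\theta\in[-1,1]^d$ is $\|\hat\theta-\theta\|_2^2/(4d)$. Given samples $v_1,v_2,\dots$ and a set $B$ of positions, define

$$
T_i=\sum_{k=1}^d\frac{1-\theta_k^2}{1-\alpha^2\theta_k^2}\,\hat\theta_k\,(v_{ik}-\alpha\theta_k),\qquad T_B=\sum_{i\in B}T_i.
$$

Note that $|T_i|\le2d$. The following is the usual fingerprinting argument [13], [14].

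**Lemma IV.1.** *Let $\theta$ be uniform on $[-1,1]^d$, and let $\hat\theta$ be a randomized function of the samples. If $\alpha\sum_i\mathbb ET_i\le d/12$, the expected loss is at least $1/16$.*

*Proof.* Let $g_k(\theta)=\mathbb E[\hat\theta_k\mid\theta]$. Integration by parts gives $\mathbb E[\theta_kg_k]=\frac12\mathbb E[(1-\theta_k^2)\partial_kg_k]$. The derivative in $\theta_k$ of the log-likelihood is $\alpha\sum_i(v_{ik}-\alpha\theta_k)/(1-\alpha^2\theta_k^2)$. Hence $2\mathbb E\langle\hat\theta,\theta\rangle=\alpha\sum_i\mathbb ET_i$, and $\mathbb E\|\hat\theta-\theta\|_2^2\ge d/3-d/12=d/4$. ∎

In $\mathsf{Rare}(d,t)$, a sample equals $\theta\in\{\pm1\}^d$ with probability $1/t$, and is $0$ otherwise. The loss is $0$ if the mean $\theta/t$ is identified, and $1$ otherwise.

**Lemma IV.2.** *Let $W=W_0(\mathbf m,t)$. If $W\ge Cd$, some $(\varepsilon,0)$-DP mechanism for $\mathbf m$ has risk at most $1/200$ on $\mathsf{Rare}(d,t)$. If $W\le d/40$, every such mechanism fails.*

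*Proof.* The number $Z$ of users with a non-zero sample is a sum of independent indicators, with mean between $W/2$ and $W$. Let each user vote for their first non-zero sample, and apply the voting mechanism of Section II-C. By Chebyshev's inequality, the risk is at most $16/W+2^de^{-\varepsilon W/8}$.

For the converse, $\Pr[Z>8W]\le1/8$. Compare with the all-zero dataset by group privacy, and average over $\theta$. The success probability is at most $1/8+e^{8W}2^{-d}\le3/4$. ∎

### B. The Exchange Rate

**Theorem IV.1.** *Let $\mathbf m,\mathbf m'$ be profiles, let $\delta$ be small, and let $\rho=\rho_{1/2}(\mathbf m,\mathbf m')$.*

*(a) If $\lambda\ge C\Lambda^{5/2}\lceil\rho\rceil$, every $(\varepsilon,\delta^2)$-DP mechanism for $\mathbf m'$ is simulated within $\delta$ by an $(\varepsilon,\delta)$-DP mechanism for $\lambda\mathbf m$.*

*(b) Some mean estimation task is solved by an $(\varepsilon,\delta^2)$-DP mechanism for $\lceil C\Lambda^{7/2}\rceil\mathbf m'$, while every $(\varepsilon,\delta)$-DP mechanism for $\lambda\mathbf m$ with $\lambda\le c\rho$ fails.*

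*(c) Under pure DP, both statements hold with $\rho=\rho_0(\mathbf m,\mathbf m')$, $\delta=0$, and $\Lambda$ replaced by $1$.*

*Proof.* (a) The profile $\lceil\rho\rceil\mathbf m$ dominates $\mathbf m'$. Let $N'$ be the number of samples in $\mathbf m'$. For $t\ge1$, we have $W_{1/2}(\mathbf m',t)\le N'/t$ and $W_{1/2}(\mathbf m,t)\ge1/t$. Thus $\lceil\rho\rceil N\le N'N\le\delta^{-1/2}$, and Proposition III.1 applies.

(b) Let $t=m'_j$ attain the maximum that defines $\rho$. Put $d=\lfloor W_{1/2}(\mathbf m',t)\rfloor\ge1$ and $\alpha=1/\sqrt{dt}$. We use $\mathsf{Mean}(d,\alpha)$.

First consider $kd$ users of size $t$, where $k=\lceil C\Lambda\rceil$. Clip each coordinate of each user's sum to $[-3\sqrt{t\Lambda},3\sqrt{t\Lambda}]$. By Hoeffding's inequality, nothing is clipped except with probability $2kd^2\delta^2\le\delta$. Adding Gaussian noise of standard deviation $O(\Lambda\sqrt{dt})$ to the total gives $(\varepsilon,\delta^4)$-DP. Divide by $k\sqrt{dt}$ and project onto $[-1,1]^d$. The risk is at most $\delta+1/k+O(\Lambda^2/k^2)\le1/200$. The profile $k\mathbf m'$ dominates these users, so Proposition III.1, with $\delta^2$ in place of $\delta$, gives the required mechanism.

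Now consider any $(\varepsilon,\delta)$-DP mechanism for $\lambda\mathbf m$, and put $W=W_{1/2}(\lambda\mathbf m,t)\le2cd$. Let $B$ be the positions of a user with $|B|\ge t$. If the mechanism were given fresh samples in place of this user's, we would have $\mathbb ET_B^2\le d|B|$. By (1), the actual mechanism satisfies

$$
\mathbb E|T_B|\le e\sqrt{d|B|}+2d|B|\delta\le5\sqrt{d|B|}.
$$

If the users of size less than $t$ hold $n_0$ samples in all, they contribute at most $d\sqrt{n_0}$ to $\sum_i\mathbb ET_i$, by Cauchy–Schwarz in each coordinate. Therefore $\alpha\sum_i\mathbb ET_i\le5W+\sqrt{dW}\le d/12$, and Lemma IV.1 applies.

(c) The simulation is Corollary III.1. For the converse, choose $t$ and $d$ as in (b), using $W_0$, and apply Lemma IV.2. ∎

## V. On Minimax Bounds for Pseudo-User Algorithms

Define

$$
\Pi(\mathbf m)=\min_{t\in[m^\star]}\frac{\max\{N,R\sqrt t\}}{\Gamma(t)},\qquad
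\Pi_0(\mathbf m)=\min_{t\in[m^\star]}\frac{\max\{N,Lt\}}{\Gamma(t)}.
$$

Both are at least $1$ and are unchanged by user scaling. Taking $t=1$ shows that $\Pi\le N$. The following is our main result.

**Theorem V.1.** *Let $\mathbf m$ be any profile, and let $\delta$ be small.*

*(a) If $\lambda\ge C\Lambda^{5/2}\Pi$, every $(\varepsilon,\delta^2)$-DP mechanism for $\mathbf m$ is simulated within $\delta$ by a single-length pseudo-user algorithm for $\lambda\mathbf m$. This algorithm is both $(\varepsilon,\delta)$-array-private and $(\varepsilon,\delta)$-DP, and its length depends only on $\mathbf m$.*

*(b) Some task is solved by an $(\varepsilon,\delta^2)$-DP mechanism for $\lceil C\Lambda^5\rceil\mathbf m$, while every $(\varepsilon,\delta)$-array-private pseudo-user algorithm for $\lambda\mathbf m$ with $\lambda\le c\,\Pi/\ln(2L)$ fails. The numbers of lengths and rounds are unrestricted.*

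*(c) Under pure DP, (a) holds with $\Pi_0$ in place of $\Pi$, $\delta=0$, and $\Lambda$ replaced by $1$. Conversely, some task is solved by an $(\varepsilon,0)$-DP mechanism for $\lceil C\rceil\mathbf m$, while every single-length $(\varepsilon,0)$-array-private algorithm for $\lambda\mathbf m$ with $\lambda\le c\,\Pi_0$ fails.*

*Proof of (a) and (c).* Let $t$ attain $\Pi$, and put $k=\lceil\max\{N/t,R/\sqrt t\}\rceil\le2\Pi\,\Gamma(t)/t$. For every $s>0$,

$$
W_{1/2}(\mathbf m,s)\le\min\{N/s,R/\sqrt s\}\le k\min\{t/s,\sqrt{t/s}\}.
$$

Thus $k$ users of size $t$ dominate $\mathbf m$. They hold at most $2N^2$ samples, so by Proposition III.1, $C\Lambda^{5/2}k$ such users suffice for the simulation. WrapAround makes at least $\lambda k/(4\Pi)$ arrays from $\lambda\mathbf m$. Use only the odd-numbered ones, so that each user influences at most one. This proves (a). The same argument with $k=\lceil\max\{N/t,L\}\rceil$ and Corollary III.1 proves its pure version.

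For the converse in (c), let each sample be an independent pair of samples from $\mathsf{Rare}(L,1)$ and $\mathsf{Rare}(1,N)$, and require both means to be identified. We have $W_0(\mathbf m,1)=L$ and $W_0(\mathbf m,N)=1$. By Lemma IV.2, the task is solved on $\lceil C\rceil\mathbf m$, using disjoint users for its two parts.

A single-length algorithm is a DP mechanism for the profile $\mathbf p$ of its arrays. Here $W_0(\mathbf p,1)\le\lambda\Gamma(t)/t$ and $W_0(\mathbf p,N)\le\lambda\Gamma(t)/N$. If $\lambda\le c\,\Pi_0$, the first is at most $cL$ or the second is at most $c$. By Lemma IV.2, the algorithm fails. ∎

We now prove (b).

### A. An Encrypted Mean Estimation Task

Let $d=\lfloor R^2\rfloor$ and $D=\lceil9\delta^{-2N^2-3}\rceil$. Take a finite field $\mathbb F$ with more than $2^d+1/\delta$ elements, and identify $\{\pm1\}^d$ with a subset of it.

A distribution in the task is specified by $\theta\in[-1,1]^d$ and polynomials $f_1,\dots,f_D$ over $\mathbb F$ of degree less than $N$. A sample has two independent parts.

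- The *record* is $(j,\ v+f_j(0))$. Here $j$ is uniform on $[D]$, and $v$ is an independent sample of $\mathsf{Mean}(d,1)$ with mean $\theta$.
- The *shares* are a uniform point $z\in\mathbb F\setminus\{0\}$ and the values $f_1(z),\dots,f_D(z)$. Each value is erased independently with probability $\delta$.

The loss is that of $\mathsf{Mean}(d,1)$. Decrypting a record requires $N$ samples, and the $D$ keys are far too many to be published privately.

**Lemma V.1.** *An $(\varepsilon,\delta^2)$-DP mechanism for $\lceil C\Lambda^5\rceil\mathbf m$ solves this task.*

*Proof.* Consider one large user of size $N$ and $n_1=\lceil C\Lambda^{3/2}R\rceil$ small users of size $1$. The mechanism $F$ interpolates the required polynomials from the large user's shares and decrypts the small users' records. Whenever this does not yield an element of $\{\pm1\}^d$, it substitutes a fixed one. It adds Gaussian noise to the sum, divides by $n_1$, and projects onto $[-1,1]^d$.

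Apply Stabilize with $\delta^4$ in place of $\delta$, so that $\kappa=O(\Lambda)$. Except with probability $(\kappa N^2+\kappa^2Nn_1)\delta$, every large user has distinct points $z$ and no erasure at any index named by a small user. All large users then decrypt all small users' records correctly. The sums computed from any two datasets $x_{U'},x_{U''}$ are therefore within distance $4\kappa\sqrt d$. Noise of standard deviation $O(\Lambda^{3/2}R)$ makes the empty set stable. If the constant in $n_1$ is large, the risk is at most $1/200$.

The profile $\mathbf p$ used here has $\kappa$ large users and $\kappa n_1$ small users. Since $\sqrt N\le R\le N$, we have $W_{1/2}(\mathbf p,1)\le C\Lambda^{5/2}R$ and $W_{1/2}(\mathbf p,N)\le C\Lambda^{5/2}$. Also, $W_{1/2}(\mathbf m,1)=R$ and $W_{1/2}(\mathbf m,N)=1$. Hence $\lceil C\Lambda^{5/2}\rceil\mathbf m$ dominates $\mathbf p$. Apply Proposition III.1 with $\delta^2$ in place of $\delta$. ∎

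### B. Short and Long Arrays

Fix an $(\varepsilon,\delta)$-array-private algorithm for $\lambda\mathbf m$, where $\lambda<\Pi$. There are $n=\lambda N\le N^2$ sample positions. Let $t_*\le m^\star$ be the least $t$ with $\lambda\Gamma(t)\ge N$. Call a database *short* if its length is below $t_*$, and *long* otherwise. The short databases together see only a set $S$ of positions with

$$
|S|\le\lambda\Gamma(t_*-1)<N.
$$

The long databases see more, but they must protect large blocks of samples.

**Lemma V.2.** *The positions can be partitioned into blocks $B$ of size at most $N$, each meeting at most two arrays of each long database, with $\sum_B\sqrt{|B|}\le(2+\ln L)\lambda R/\Pi$.*

*Proof.* For $t_*\le t\le m^\star$ we have $N/\Gamma(t)\le\lambda<\Pi$. The definition of $\Pi$ then forces

$$
\Gamma(t)/\sqrt t\le R/\Pi. \tag{4}
$$

Make each user of size at least $t_*$ a block. Since $\Gamma(m_\ell)\ge\ell m_\ell$, (4) gives $\sqrt{m_\ell}\le R/(\ell\,\Pi)$ for these users. They contribute at most $(1+\ln L)\lambda R/\Pi$.

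Cut the remaining positions, in order, into blocks of size $t_*$, the last possibly shorter. At least one user has size at least $t_*$, so there are at most $\lambda\Gamma(t_*)/t_*$ such blocks. By (4), they contribute at most $\lambda R/\Pi$.

At any length $t\ge t_*$, the retained part of a block consists of at most $t$ consecutive positions. It therefore meets at most two arrays. ∎

From now on, $\theta,f_1,\dots,f_D$ are independent and uniform. Let $j_i$ and $v_i$ be the index and the hidden vector at position $i$, and let $v_{-i}$ list the other hidden vectors. Let $\tilde v$ be a fresh draw given $\theta$. The next lemma shows that the curators cannot jointly decrypt a record that only the short databases contain.

**Lemma V.3.** *Fix a set $B$ of positions and $i\in B$. Run the algorithm with the samples in $B$ replaced by a fixed dummy sample in every long database. Then $(\theta,\tau,v_{-i},v_i)$ and $(\theta,\tau,v_{-i},\tilde v)$ are within total variation distance $Cn\delta$.*

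*Proof.* If $i\notin S$, no curator sees position $i$, and the two laws are equal. Assume $i\in S$, and write $J=j_i$. Let $x_S$ denote the true samples at the positions in $S$. We compare three experiments.

1. The first is the experiment in the statement.
2. The second also replaces the record at position $i$ by a dummy record in every short database.
3. The third, in addition, erases the value of $f_J$ at every position outside $S$.

*From the first experiment to the second.* Fix the data, and let $P_1,P_2$ be the two laws of $\tau$. Only the short factors in (2) differ between them. Hence

$$
\min\{P_1(\tau),e^\varepsilon P_2(\tau)\}=r(\tau,x_S)\,P_2(\tau)
$$

for a function $r$ of $(\tau,x_S)$ alone, with values in $[0,e]$. By array privacy, $\|P_1-rP_2\|_1\le\delta$. So for every $[0,1]$-valued test $\phi$, we have $|\mathbb E_1\phi-\mathbb E_2[r\phi]|\le\delta$. It now suffices to show that, in the second experiment,

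$$
(\theta,\tau,x_S,v_{-i},v_i)\quad\text{and}\quad(\theta,\tau,x_S,v_{-i},\tilde v) \tag{5}
$$

are within distance $Cn\delta$.

*The third experiment.* Except with probability $n/D$, no other record has index $J$. On that event, condition on the following: $\theta$, $v_{-i}$, all indices, points and erasures, the curators' coins, all polynomials except $f_J$, and the values of $f_J$ at the points held in $S$. This fixes $\tau$. It also fixes all of $x_S$ except $v_i+f_J(0)$.

Fewer than $N$ values of $f_J$ have been fixed, all at non-zero points, so $f_J(0)$ is still uniform. Thus $v_i+f_J(0)$, $v_i$ and $\tilde v$ are conditionally independent. In the third experiment, the two laws in (5) are therefore within distance $n/D$.

*From the second experiment to the third.* Force the erasures one position at a time. Let $p\notin S$ be the next position. Its erasure pattern $\xi\in\{0,1\}^D$ has independent Bernoulli$(\delta)$ entries. Let $\Omega$ consist of $\tilde v$ and all variables underlying the data other than $J$ and $\xi$, with the erasures forced so far incorporated.

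Every entry of (5) except $\tau$ is a function of $(\Omega,J)$. Given $\Omega$ and $\xi$, the law $G_\xi$ of $\tau$ does not depend on $J$, because no curator sees record $i$. Put $\tilde G_\xi=\min\{G_\xi,e^\varepsilon G_0\}$. Position $p$ lies in at most one array of each database, so $\|G_\xi-\tilde G_\xi\|_1\le\delta$.

Fix $\Omega$ and $\tau$. Bessel's inequality for the orthonormal functions $(\xi_k-\delta)/\sqrt{\delta(1-\delta)}$ gives

$$
\sum_{k=1}^D\Big(\mathbb E_\xi[\tilde G_\xi(\tau)\mid\xi_k=1]-\mathbb E_\xi\tilde G_\xi(\tau)\Big)^2\le\frac{9\,G_0(\tau)^2}{\delta}.
$$

Let $\Delta_k(\Omega)=\|\mathbb E_\xi[\tilde G_\xi\mid\xi_k=1]-\mathbb E_\xi\tilde G_\xi\|_1$. Applying Cauchy–Schwarz and summing over $\tau$, we get

$$
\frac1D\sum_{k=1}^D\Delta_k(\Omega)\le\frac3{\sqrt{\delta D}}\qquad\text{for every }\Omega.
$$

Without the forced erasures, $J$ would be uniform and independent of $\Omega$. Forcing them is equivalent in law to conditioning on an event of probability at least $\delta^n$. By the choice of $D$,

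$$
\mathbb E\,\Delta_J(\Omega)\le3\delta^{-n}/\sqrt{\delta D}\le\delta.
$$

Forcing $\xi_J=1$ therefore moves each law in (5) by at most $3\delta$. There are at most $n$ steps. In the second experiment, the two laws in (5) are thus within distance $6n\delta+n/D\le7n\delta$. ∎

*Proof of Theorem V.1(b).* Lemma V.1 gives the first assertion. For the second, take a block $B$ from Lemma V.2, and consider the experiment of Lemma V.3. Define $T_i$ from the hidden vectors, with $\alpha=1$.

For $i\in B$, replacing $v_i$ by $\tilde v$ in $T_i$ makes the mean of $T_i^2$ at most $d$. It also makes the mean of $T_iT_{i'}$ zero for $i'\ne i$. Since $|T_i|\le2d$, Lemma V.3 gives, in that experiment,

$$
\mathbb ET_B^2\le d|B|+Cd^2|B|^2n\delta\le2d|B|.
$$

The last step uses $d|B|n\le N^5$.

The real experiment differs from this one in at most two arrays of each database. For fixed data, their transcripts are therefore $\approx_{2\varepsilon,4\delta}$. By (1), the real experiment has $\mathbb E|T_B|\le C\sqrt{d|B|}$. Summing over blocks and using $R\le\sqrt{2d}$,

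$$
\sum_i\mathbb ET_i\le C\sqrt d\,(2+\ln L)\frac{\lambda R}{\Pi}\le\frac d{12}
$$

when $\lambda\le c\,\Pi/\ln(2L)$. The output is a randomized function of the hidden vectors, so Lemma IV.1 shows that the algorithm fails. ∎

### C. BestFit Grouping

The BestFit strategy of [5] processes the clipped users in order, and places each in the fullest array that has room for it.

**Proposition V.1.** *Suppose the databases are formed by BestFit, at a fixed set of $K$ lengths. Then Theorem V.1(b) holds for $\lambda\le c\,\Pi/(\sqrt K\ln(2N))$.*

*Proof.* Only the treatment of users of size less than $t_*$ in Lemma V.2 changes. Fix a length $t\ge t_*$. At most one non-empty array is at most half full, so there are at most $3\lambda\Gamma(t)/t\le3\lambda\Gamma(t_*)/t_*$ arrays.

Suppose consecutive users $u,u'$ have sizes below $t_*$ and in $[2^k,2^{k+1})$, and go to different arrays. Either the first array has no room for $u'$, or the second was fuller when $u$ was placed and had no room for $u$. In both cases, one of the two placements leaves fewer than $2^{k+1}$ free slots. An array receives at most two such placements from this size class. Hence each class has at most four changes of array per non-empty array.

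Cut the list of these users at every class boundary and at every change of array, over all the long lengths. Each resulting block lies in one array of each long database. There are at most $CK\ln(2N)\lambda\Gamma(t_*)/t_*$ blocks, of total size at most $\lambda\Gamma(t_*)$. By Cauchy–Schwarz and (4), they contribute at most $C\sqrt{K\ln(2N)}\,\lambda R/\Pi$ to $\sum_B\sqrt{|B|}$. The rest of the proof is unchanged. ∎

## VI. The Minimax Array Length

Let $t_0=(N/R)^2$, which lies in $[1,m^\star]$. For $t\le t_0$, the objective in $\Pi$ is the non-increasing function $N/\Gamma(t)$. For $t\ge t_0$, it is $R\sqrt t/\Gamma(t)$. Up to a factor $\sqrt2$ from rounding, $\Pi$ is therefore attained by

$$
t\in\arg\max_{t_0\le t\le m^\star}\ \frac{\sum_\ell\min\{m_\ell,t\}}{\sqrt t}.
$$

Without the constraint $t\ge t_0$, this is the heuristic that [5] proposes for its Levy algorithm. With the constraint, it is minimax over all tasks, to the precision of Theorem V.1. By the same reasoning, the average count $\lceil N/L\rceil$ attains $\Pi_0$ up to a factor $2$.

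We next find the worst profiles.

**Proposition VI.1.** *For $L\ge2$, the suprema over profiles with $L$ users satisfy*

$$
\tfrac12L^{1/3}\le\sup\Pi\le2L^{1/3},\qquad\tfrac12L\le\sup\Pi_0\le L.
$$

*Proof.* The choice $t=m^\star$ gives $\Pi\le R\sqrt{m^\star}/N\le R/\sqrt N$.

Users with $m_\ell>4t_0$ contribute at most $N/(2\sqrt{t_0})=R/2$ to $R$. By Cauchy–Schwarz, the other users hold at least $R^2/(4L)$ samples. The choice $t=\min\{\lfloor4t_0\rfloor,m^\star\}$ thus gives $\Pi\le8NL/R^2$. Multiplying this by the square of the first bound yields $\Pi^3\le8L$.

For the lower bound, take $\mathbf m=(\lfloor L^{4/3}\rfloor,1,\dots,1)$. Then $N\ge L^{4/3}$, $R\ge L$ and $\Gamma(t)\le2\max\{t,L\}$. If $t\le L$, then $N/\Gamma(t)\ge L^{1/3}/2$. If $L<t\le m^\star$, then $R\sqrt t/\Gamma(t)\ge L/(2\sqrt t)\ge L^{1/3}/2$.

Finally, $t=m^\star$ gives $\Pi_0\le L$. For $\mathbf m=(L^2,1,\dots,1)$, every $t$ gives a ratio of at least $\max\{L^2,Lt\}/(t+L)\ge L/2$. ∎

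*Remark.* A polynomial price also occurs for power-law counts $m_\ell=\lceil(L/\ell)^\zeta\rceil$ with fixed $\zeta>0$. For $\zeta\le1$ and for $\zeta\ge2$, the lengths $1$ and $m^\star$, respectively, give $\Pi=O(\log L)$. For $1<\zeta<2$, we have $N\asymp L^\zeta$, $R\asymp L$ and $\Gamma(t)\asymp Lt^{1-1/\zeta}$, so $\Pi\asymp L^{(\zeta-1)(2-\zeta)/\zeta}$. The traffic profile of [5] is benign. Its values $L=217$, $m^\star=417$ and $N=17166$ give $\Pi\le\sqrt{Lm^\star/N}<2.3$.

## VII. Conclusion

For i.i.d. samples, public counts and fixed $\varepsilon$, we determined the exchange rate between any two profiles and the price of replacing a profile by equal-sized pseudo-users. Under approximate DP with small $\delta$, the price is $\Pi$, up to logarithms and a squaring of $\delta$, and adaptivity across lengths does not reduce it. Under pure DP, the price of a single length is $\Theta(\Pi_0)$.

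We have not determined how much adaptivity helps under pure DP. It also remains open whether the adaptive lower bound survives arbitrary regrouping of the samples between rounds, and how the price behaves as $\varepsilon\to0$.

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," TCC, 2006.

[2] D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, and A. T. Suresh, "Learning with user-level privacy," NeurIPS, 2021.

[3] G. Kamath, M. Majid, A. Moitra, A. Mouzakis, and J. Ullman, "Efficient and optimal learning of discrete distributions with person-level privacy," arXiv:2610.31612, 2026.

[4] A. Lowy, "Optimal user-level private stochastic convex optimization and mean estimation with heavy tails," arXiv:2611.28460, 2026.

[5] V. A. Rameshwar, A. Tandon, P. Gupta, A. V. Singh, N. Chakraborty, and A. Sharma, "Mean estimation with user-level privacy for spatio-temporal IoT datasets," arXiv:2401.15906, 2024.

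[6] A. J. George, L. Ramesh, A. V. Singh, and H. Tyagi, "Continual mean estimation under user-level privacy," IEEE J. Sel. Areas Inf. Theory, 2024.

[7] K. Amin, A. Kulesza, A. Muñoz Medina, and S. Vassilvitskii, "Bounding user contributions: A bias-variance trade-off in differential privacy," ICML, 2019.

[8] R. Cummings, V. Feldman, A. McMillan, and K. Talwar, "Mean estimation with user-level privacy under data heterogeneity," NeurIPS, 2022.

[9] V. A. Rameshwar and A. Tandon, "Bounding user contributions for user-level differentially private mean estimation," arXiv:2502.04749, 2025.

[10] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang, "User-level differential privacy with few examples per user," NeurIPS, 2023; arXiv:2309.12500.

[11] C. Dwork and J. Lei, "Differential privacy and robust statistics," STOC, 2009.

[12] N. Kohli and P. Laskowski, "Differential privacy for black-box statistical analyses," PoPETs, 2023.

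[13] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," STOC, 2014.

[14] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," FOCS, 2015.

[15] M. Hardt and K. Talwar, "On the geometry of differential privacy," STOC, 2010.

[16] A. Shamir, "How to share a secret," Commun. ACM, 1979.

[17] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," FOCS, 2010.

[18] A. Beimel, A. Korolova, K. Nissim, O. Sheffet, and U. Stemmer, "The power of synergy in differential privacy: Combining a small curator with local randomizers," arXiv:1912.08951, 2019.

[19] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," Found. Trends Theor. Comput. Sci., 2014.

[20] F. McSherry and K. Talwar, "Mechanism design via differential privacy," FOCS, 2007.
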